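# Sketching and Local Alignment: Nearly Exact Rate-Distortion Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence comparison pipelines often replace each DNA read by a short sketch. Shomorony and Kamath showed that the normalized length of a suffix-prefix overlap between two random reads can be estimated with mean squared error $D$ from $O(\log^2(1/D))$ bits per read, and they left local alignments open. We show that local alignments are exponentially more expensive, and we determine their cost almost exactly. We consider two uniformly random, error-free binary reads of length $n$ that share one segment at unknown locations. Its length is either zero or at least $\theta_0 n$, for a fixed $\theta_0\in(0,1)$. As $n\to\infty$ and then $D\to0$, the minimum sketch size is, to first order, $(1-\theta_0)/\sqrt D$ times a factor between $\sqrt2/\ln2$ and $5/\sqrt6$. These two constants are about $2.04$ and differ by less than $0.05\%$. If the decoder has one read in full, the smaller constant is exact. We also find the order of the sketch size when there is no minimum segment length, and when the reads have a constant substitution rate.

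## I. Introduction

Finding the regions that two DNA sequences have in common is among the most frequent tasks in bioinformatics. Dynamic programming solves it in quadratic time [1], which is too slow when all pairs in a large dataset must be compared. Practical tools therefore compress every sequence into a *sketch*, and use the sketches to decide which pairs deserve a closer look [2], [3].

Shomorony and Kamath [4] formulated this as a rate-distortion problem. Two random reads of length $n$ overlap in $\theta n$ symbols, each is compressed to $B$ bits, and $\theta$ must be estimated with mean squared error $D$. Their *locational hashing* scheme needs only $B=O(\log^2(1/D))$ bits. It works because an overlap runs to the ends of the reads, so its length is determined by the shift between them. Shifts can be found from very short descriptions in other settings too [5], [6].

In a *local* alignment, the shared segment can begin and end anywhere, and the shift no longer determines its length. The authors of [4] point this out and propose adapting their scheme to this case. It is natural to ask how much of the savings can survive.

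We show that no scheme keeps the sketch size polylogarithmic in $1/D$. Suppose the reads are error-free and $\theta$ is either $0$ or at least a fixed $\theta_0\in(0,1)$. Then, as $n\to\infty$ and then $D\to0$, the optimal sketch size satisfies

$$(2.0402-o(1))\frac{1-\theta_0}{\sqrt D}\;\le\;B\;\le\;(2.0413+o(1))\frac{1-\theta_0}{\sqrt D}.$$

The lower bound holds even if the decoder knows the shift and one entire read, and for such a decoder we determine the constant exactly. For two sketches, a gap of less than $0.05\%$ remains. The upper bound comes from a new scheme, which we call *phased hashing*. It improves on the $O(D^{-1}\log n)$ bits of min-hashes and the $O(D^{-1/2}\log(1/D))$ bits of seeds stored with their positions.

Locating the first disagreement between two strings is known to be hard with one-way communication, by indexing arguments [7], and related lower bounds hold for sketches used in pattern matching [8]. Such arguments suggest the order $D^{-1/2}$ but do not give the constant. Lower bounds for change-point estimation, such as those in [9], concern a specified observation model, whereas here the encoder chooses the model. Our main tool is an inequality that covers every choice at once: from $J$ nats of information, a uniform change point cannot be estimated with mean squared error below $(1-o(1))/J^2$.

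## II. Problem Setting

A *configuration* is a triple of integers $(a,b,\ell)$ with $\ell\in\{0\}\cup[\theta_0n,n]$ and $0\le a,b\le n-\ell$. The read $X_1$ consists of $n$ i.i.d. $\mathrm{Ber}(1/2)$ bits. The read $X_2$ also has length $n$ and satisfies

$$X_2[b+1:b+\ell]=X_1[a+1:a+\ell].$$

Its remaining bits are fresh, meaning i.i.d. $\mathrm{Ber}(1/2)$ and independent of everything else. We wish to estimate $\theta=\ell/n$. The overlap model of [4] is the special case $a=n-\ell$, $b=0$.

**Definition 1.** A $B$-bit scheme consists of a map $\mathrm{Sk}:\{0,1\}^n\to\{0,1\}^B$ and a decoder that computes $\hat\theta\in[0,1]$ from $\mathrm{Sk}(X_1)$ and $\mathrm{Sk}(X_2)$. Both may use a shared, finite-valued random seed. The distortion is the maximum of $E[(\theta-\hat\theta)^2]$ over all configurations.

**Definition 2.** $B_{\rm loc}(D)$ is the least $B$ such that, for all large $n$, some $B$-bit scheme has distortion at most $D$. The function $B_{\rm ref}(D)$ is defined in the same way for a decoder that receives $\mathrm{Sk}(X_1)$ and all of $X_2$.

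The second setting describes a sketched read that is compared with a stored reference. Clearly $B_{\rm ref}(D)\le B_{\rm loc}(D)$.

**Notation:** $\log$ is in base 2, and mutual information is in nats. A $k$-mer is a substring of length $k$. We write $G\sim\mathrm{Geo}(q)$ if $\Pr(G=g)=(1-q)q^g$ for $g=0,1,\dots$. The limit $n\to\infty$ is always taken first.

## III. Seed-Based Sketching

We begin with what standard methods give. Extend the shared segment in both directions for as long as the reads agree, and call the result the *extended segment*. It is empty if $\ell=0$. Given $r$, we call the pair $(X_1,X_2)$ *clean* if

- the extended segment has length at most $\ell+\sqrt n$, and
- two $r$-mers at different places, in the same read or in different reads, are equal only if they are corresponding $r$-mers of the extended segment.

The second property then holds for all longer substrings as well.

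**Lemma 1.** *If $r\ge\sqrt n$, the pair is clean with probability tending to $1$ as $n\to\infty$, uniformly over configurations.*

Since $|\theta-\hat\theta|\le1$, we may restrict attention to clean pairs. On such pairs, the Jaccard similarity of the $r$-mer sets tends to $\theta/(2-\theta)$ when $r=o(n)$, just as for overlaps. Min-hashes estimate it by random sampling, at a cost of order $1/D$ hashes [4].

It is better to keep the positions of the sampled substrings, as seed-based mappers do [3]. Let $r=\lceil\sqrt n\rceil$, and let a random hash function select each possible $r$-mer with probability $R/n$, in the manner of [10]. For up to $2R$ selected $r$-mers, store a random $\lceil6\log R\rceil$-bit fingerprint and the normalized position truncated to $\lceil2\log R\rceil$ bits. The decoder finds the records of $X_2$ whose fingerprints occur in the sketch of $X_1$. It outputs the distance between the first and the last of them, or $0$ if there are none.

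Overflows and fingerprint collisions have probability $O(R^{-4})$. In their absence, the error is at most the sum of the gaps between the two ends of the segment and the nearest selected $r$-mers inside it, up to rounding. Each gap is dominated by a geometric variable of mean at most $n/R$. Hence $D=O(R^{-2})$ with $B=O(R\log R)$, and

$$B_{\rm loc}(D)=O\big(D^{-1/2}\log(1/D)\big)\qquad\text{for every }\theta_0\ge0.\tag{1}$$

## IV. Main Results

Our main result shows that the logarithm in (1) can be removed when $\theta_0>0$, and that almost nothing can be gained beyond the scheme that removes it.

**Theorem 1.** *For error-free reads and fixed $\theta_0\in(0,1)$,*

$$\frac{\sqrt2}{\ln2}(1-\theta_0)\le\liminf_{D\to0}\sqrt D\,B_{\rm loc}(D)\le\limsup_{D\to0}\sqrt D\,B_{\rm loc}(D)\le\frac5{\sqrt6}(1-\theta_0).$$

Here $\sqrt2/\ln2\approx2.04028$ and $5/\sqrt6\approx2.04124$.

**Theorem 2.** *For error-free reads and fixed $\theta_0\in(0,1)$,*

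$$\lim_{D\to0}\sqrt D\,B_{\rm ref}(D)=\frac{\sqrt2}{\ln2}(1-\theta_0).$$

Thus, giving the decoder all $n$ bits of one read shortens the other read's sketch by less than $0.05\%$ in the limit. Both theorems also hold for schemes without a seed (Appendix F).

The minimum length $\theta_0$ matters, because without it (1) cannot be improved.

**Theorem 3.** *For error-free reads and $\theta_0=0$, both $B_{\rm loc}(D)$ and $B_{\rm ref}(D)$ are $\Theta(D^{-1/2}\log(1/D))$ as $D\to0$.*

We describe the two schemes next and analyze them in Section VI.

### A. Phased Hashing

We would like to store one hash bit at each point of a regular grid. The decoder could then see where the two bit strings start and stop agreeing. The difficulty is that both reads must use the same grid, right up to both ends of an unknown segment.

We handle this by hashing very long $k$-mers, and by letting each $k$-mer decide from its own content whether it lies on the grid. Agreement then stops a known distance from the ends of the segment, and the decoder can add that distance back. Sampling rules that look only at the $k$-mer are used for syncmers [11]. Reducing the position of an anchor modulo the spacing is the idea behind mod-minimizers [12].

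Fix $\eta\in(0,\theta_0)$ and a large integer $R$, and let

$$k=\lfloor(\theta_0-\eta)n\rfloor,\qquad r=\lfloor k/2\rfloor,\qquad s=\lceil n/R\rceil.$$

Let $f:\{0,1\}^r\to\{0,1\}$ have i.i.d. $\mathrm{Ber}(\sqrt R/n)$ values. A position of a read is an *anchor* if $f$ equals $1$ on the $r$-mer starting there. For $i\in[1:n-k+1]$, let $\nu(i)$ be the first anchor in $[i:i+k-r]$. We call $i$ a *sample* if $\nu(i)$ exists and

$$\nu(i)\equiv i\pmod s.\tag{2}$$

Whether $i$ is a sample depends only on the $k$-mer starting at $i$. Between consecutive anchors, the samples form an arithmetic progression with step $s$.

Let $g:\{0,1\}^k\to\{0,1\}$ be a uniformly random function, independent of $f$. The sketch has two parts:

1. The *label string*, which lists the values of $g$ on the sampled $k$-mers, in order.
2. For each progression, its size and its first position divided by $n$, the latter truncated to $\lceil2\log R\rceil$ bits.

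The decoder finds a longest common substring of the two label strings, which we call the *run*. If the run has fewer than $\eta R/2$ labels, the output is $0$. Otherwise, let $x$ and $y$ be the positions in $X_2$ of its first and last samples.

Beyond the shared segment, each comparison of labels succeeds by chance with probability $q=1/2$, so the run tends to overshoot. If the run is stopped by the end of a label string, the decoder simulates the missing overshoot. It moves the corresponding point $x$ or $y$ outward by $s$ times an independent $\mathrm{Geo}(q)$ variable. It then outputs

$$\hat\theta=\frac1n\left[k+y-x-\Big(\frac{2q}{1-q}-1\Big)s\right],\tag{3}$$

clipped to $[0,1]$. In units of $s$, we will see that each endpoint contributes a uniform rounding error and a geometric overshoot, with total variance

$$\sigma_q^2=\frac1{12}+\frac q{(1-q)^2}.$$

For $q=1/2$ we have $2\sigma_q^2=25/6$, which is the source of the constant in Theorem 1.

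### B. Tests Cheaper than One Bit

If the decoder has $X_2$, we can use any $q\in(0,1)$ and pay only $\log(1/q)$ bits per sample. We use a random-coding membership tester, in the spirit of [13].

Let $g(c,w)$ be i.i.d. $\mathrm{Ber}(q)$ over indices $c$ and $k$-mers $w$. The sketch of $X_1$ is the first index $c$ such that $g(c,w)=1$ for all of its sampled $k$-mers. The decoder computes the samples of $X_2$, and says that a sample with $k$-mer $w$ *passes* if $g(c,w)=1$. The run is now a longest sequence of consecutive passing samples. The decoder treats it as above, simulating an overshoot if the run reaches an end of the list of samples.

## V. Extensions to Noisy Reads

Phased hashing relies on long exact matches, but the order $D^{-1/2}$ does not. Suppose that each read passes through an independent $\mathrm{BSC}(p)$ before it is observed. Corresponding bits of the shared segment then have correlation $\rho=(1-2p)^2$.

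**Theorem 4.** *There is an absolute constant $C$ such that the following holds. For fixed $\theta_0\in(0,1)$ and $p\in[0,1/2)$, and for $B(D)$ equal to either $B_{\rm loc}(D)$ or $B_{\rm ref}(D)$ in the noisy model,*

$$\frac{\sqrt2}{\ln2}\cdot\frac{1-\theta_0}{\rho^2}\le\liminf_{D\to0}\sqrt D\,B(D)\le\limsup_{D\to0}\sqrt D\,B(D)\le\frac C{\rho^2}.$$

For $\theta_0\le1/2$, this determines the dependence on both $D$ and $p$ up to an absolute factor. The scheme stores the majority bit of each of $B$ blocks and runs an ungapped local alignment on the two sketches. It is analyzed in Appendix E.

## VI. Proof of Main Results

This section proves Theorems 1 and 2 and the lower bound in Theorem 4. The lemmas and the remaining bounds are proved in the Appendix.

### A. Achievability

Fix $\theta_0$, $\eta$, $q$ and a clean pair of reads. Here $o(\cdot)$ refers to $R\to\infty$ after $n\to\infty$. All estimates are uniform over configurations and clean pairs.

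In each read, the positions are anchors independently with probability $\sqrt R/n$. Let $\mathcal G$ be the event that, in both reads, there are at most $2\sqrt R$ anchors and $\nu(i)$ exists for every $i$. The second condition holds if each of $O(1)$ fixed intervals of length $\lfloor(k-r)/2\rfloor$ contains an anchor. With a Chernoff bound for the first condition, we get $\Pr(\mathcal G^c)=e^{-\Omega(\sqrt R)}$.

On $\mathcal G$, each read has at most $2\sqrt R$ progressions, and hence at most

$$R'=(1-\theta_0+\eta)R+2\sqrt R+1$$

samples. Moreover, *any $s$ consecutive positions in $[1:n-k+1]$ contain a sample.* Indeed, if one of them is an anchor, it is a sample. Otherwise $\nu$ is constant on them, and one of them satisfies (2).

**Sketch size.** On $\mathcal G$, phased hashing uses $R'+O(\sqrt R\log R)$ bits. In the scheme of Section IV-B, each index works with probability at least $q^{R'}$. So one of the first $\lceil Rq^{-R'}\rceil$ indices works, except with probability $e^{-R}$. An encoder that would exceed these budgets sends zeros. In both schemes,

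$$B=(1-\theta_0+\eta+o(1))\,R\log(1/q).\tag{4}$$

**Finding the correct run.** Suppose $\ell>0$. The $k$-mers of the extended segment start at the positions of an interval $[u:v]$ in $X_2$, where

$$\ell\le v-u+k\le\ell+\sqrt n.\tag{5}$$

In particular $v-u\ge\eta n$. These $k$-mers are sampled in one read exactly when they are sampled in the other. On $\mathcal G$, they give a block of at least $\eta R/2$ consecutive *shared samples* in each read. All other sampled $k$-mers of the two reads are distinct. If $\ell=0$, there are no shared samples.

Condition on the anchors. In phased hashing, consider two substrings of the label strings, of length $t=\lceil\eta R/2\rceil$, that do not align any shared sample with its own copy. Their equality imposes $t$ equations, each between two different independent fair bits. These equations form a forest, since each one either contains a label of $X_2$ that is used nowhere else, or joins two labels of $X_1$ at a fixed nonzero offset. So the substrings are equal with probability $2^{-t}$, and there are at most $(R')^2$ such pairs.

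In the scheme of Section IV-B, the unshared $k$-mers of $X_2$ play no part in the choice of $c$. They therefore pass independently with probability $q$. The probability that some $t$ consecutive unshared samples pass is at most $R'q^t$.

In both schemes, then, except with probability $e^{-\Omega(\sqrt R)}$, the decoder outputs $0$ if $\ell=0$ and selects the run containing the shared samples if $\ell>0$.

**Error on the correct run.** Let $G$ and $G'$ be the numbers of steps by which that run overshoots the shared samples on the right and on the left, including simulated steps. The tests beyond the shared samples succeed independently with probability $q$. By memorylessness, $G$ and $G'$ are independent $\mathrm{Geo}(q)$ variables given the anchors.

**Lemma 2.** *Let $\tilde\theta$ be the value of (3) on the run containing the shared samples, computed with exact positions. Then*

$$E\big[(\tilde\theta-\theta)^2\mathbf 1_{\mathcal G}\big]\le(2\sigma_q^2+o(1))/R^2.$$

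Truncating the positions changes the estimate by $O(R^{-2})$, and clipping can only help. The failure events add $o(R^{-2})$ to the distortion. So $D=(2\sigma_q^2+o(1))/R^2$ is achievable, and (4) gives

$$B\sqrt D\to(1-\theta_0+\eta)\,\sqrt2\,\sigma_q\log(1/q).$$

Taking $q=1/2$ and $\eta\to0$ proves the upper bound in Theorem 1. Since $\sigma_q\log(1/q)\to1/\ln2$ as $q\to1$, we also obtain the upper bound in Theorem 2.

### B. Converse

We first consider a single endpoint.

**Lemma 3.** *Let $Z$ be uniform on $\{0,1\}^N$, and let $W$ be finite-valued with $I(W;Z)\le J$. Let $T$ be uniform on $[0,1]$ and independent of $(W,Z)$. Let $Y\in\{0,1\}^N$ consist of $Z[1:\lfloor TN\rfloor]$ followed by fresh bits. Then, for every $\delta\in(0,1)$,*

$$E[\operatorname{Var}(T\mid W,Y)]\ge\phi_\delta(J)\triangleq\frac{(1-\delta)^3}{(J+2\ln(1/\delta))^2}.$$

The length of a segment depends on two endpoints, and an encoder might try to make their errors cancel. The next proof rules this out. It finds many pairs of blocks that remain nearly independent given the sketch and the bits between them.

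**Proposition 1.** *Fix $\theta_0\in(0,1)$. Suppose that, for all large $n$, a finite-valued $M$ is generated from $X_1$ with $I(M;X_1)\le K$. Suppose also that an estimator based on $(M,X_2)$ has mean squared error at most $D$ in every configuration with $a=b$. Then*

$$D\ge(2-o(1))\frac{(1-\theta_0)^2}{K^2},$$

*where $o(1)$ depends only on $K$ and vanishes as $K\to\infty$.*

*Proof.* Fix $J>0$ and $\delta\in(0,1)$, and set

$$m=\lceil K/J\rceil,\quad h=\lceil\sqrt m\rceil,\quad k_0=\lceil\theta_0n\rceil,\quad N=\Big\lfloor\frac{n-k_0}{m+1}\Big\rfloor.$$

For $1\le i\le j\le m$, define three adjacent substrings

$$U_i=X_1[(i-1)N+1:iN],\qquad C_{ij}=X_1[iN+1:jN+k_0],$$
$$V_j=X_1[jN+k_0+1:(j+1)N+k_0],$$

and let $W_{ij}=(M,C_{ij})$. Define also

$$\lambda_i=I(M;U_i\mid X_1[iN+1:n]),\qquad\lambda'_j=I(M;V_j\mid X_1[1:jN+k_0]),$$
$$e_{ij}=I(U_i;V_j\mid W_{ij}).$$

By the chain rule, $\sum_i\lambda_i\le K$ and $\sum_j\lambda_j'\le K$. Since the bits of $X_1$ are independent,

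$$I(W_{ij};V_j)\le I(M,X_1[1:jN+k_0];V_j)=\lambda_j',$$

and likewise $I(W_{ij};U_i)\le\lambda_i$. Since $C_{ij}=(U_{i+1},\dots,U_j,C_{jj})$, the chain rule also gives

$$\sum_{i=1}^je_{ij}=I(U_1,\dots,U_j;V_j\mid M,C_{jj})\le\lambda_j'.$$

Hence $\sum_{i\le j}e_{ij}\le K$, and there is an offset $d\in\{0,\dots,h-1\}$ with

$$\sum_{i=1}^{m-d}e_{i,i+d}\le K/h.\tag{6}$$

Now fix $i\le j$, and draw $T,T'$ independently and uniformly from $[0,1]$. Let the shared segment consist of the last $\lfloor T'N\rfloor$ bits of $U_i$, all of $C_{ij}$, and the first $\lfloor TN\rfloor$ bits of $V_j$. Place it at the same position in both reads. Its length is at least $k_0$, so the configuration is allowed.

Let $\hat\Sigma$ be $(n\hat\theta-|C_{ij}|)/N$, clipped to $[0,2]$. By the triangle inequality in $L^2$,

$$E[(\hat\Sigma-T-T')^2]\le\big((n\sqrt D+2)/N\big)^2.\tag{7}$$

Let $Y'$ and $Y$ be the blocks of $X_2$ at the positions of $U_i$ and $V_j$. Then $\hat\Sigma$ is a function of $(W_{ij},Y,Y')$ and of independent fresh bits.

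Replace the law of $(W_{ij},U_i,V_j)$ by the law under which $U_i$ and $V_j$ are conditionally independent given $W_{ij}$, with the same conditional marginals. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{e_{ij}/2}$. The squared error is at most $4$, so its expectation changes by at most $4\sqrt{e_{ij}/2}$.

Under the new law, $(T,Y)$ and $(T',Y')$ are independent given $W_{ij}$. Therefore

$$\operatorname{Var}(T+T'\mid W_{ij},Y,Y')=\operatorname{Var}(T\mid W_{ij},Y)+\operatorname{Var}(T'\mid W_{ij},Y').$$

Apply Lemma 3 to $V_j$ and to the reversal of $U_i$. With (7), this gives

$$\big((n\sqrt D+2)/N\big)^2\ge\phi_\delta(\lambda_i)+\phi_\delta(\lambda'_j)-4\sqrt{e_{ij}/2}.$$

Average over $i\in[1:m-d]$ with $j=i+d$. We use (6), the concavity of the square root, and the fact that $\phi_\delta$ is convex and decreasing. Letting $n\to\infty$, we obtain

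$$\frac{(m+1)^2D}{(1-\theta_0)^2}\ge2\phi_\delta\Big(\frac K{m-h}\Big)-4\sqrt{\frac K{2h(m-h)}}.$$

As $K\to\infty$, the right side tends to $2\phi_\delta(J)$ and $(m+1)/K\to1/J$. Thus $K^2D/(1-\theta_0)^2\ge2J^2\phi_\delta(J)-o(1)$. Letting $J\to\infty$ and then $\delta\to0$ completes the proof. ∎

For Theorems 1 and 2, let $M$ consist of $\mathrm{Sk}(X_1)$ and the seed, so that $K=B\ln2$. The hypothesis of the proposition remains true if $K$ is increased, so $B$ must tend to infinity as $D\to0$. The proposition then gives both lower bounds.

For Theorem 4, let $\tilde X_1$ be the observed first read. Let $X$ be the result of passing $\tilde X_1$ through a further BSC with crossover probability $(1-\rho)/2$. Jointly with $\tilde X_1$, the observed second read is distributed as an error-free copy of a segment of $X$, surrounded by fresh bits.

We use the strong data processing inequality for this channel [14]. It states that if $\tilde X_1$ is uniform and $M-\tilde X_1-X$ is a Markov chain, then $I(M;X)\le\rho^2I(M;\tilde X_1)$. Proposition 1 therefore applies to $X$ with $K=\rho^2B\ln2$, which is the claimed bound.

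## VII. Discussion

We studied how many bits a sketch needs in order to measure a local alignment. For overlaps, a polylogarithmic number in $1/D$ suffices [4]. For local alignments, the number grows as $D^{-1/2}$. Our converse uses only configurations with zero shift, so this cost is due entirely to the two endpoints. Once a minimum length $\theta_0>0$ is imposed, one hash bit per grid point is within $0.05\%$ of optimal for error-free reads.

We have not determined the exact constant for two sketches. The scheme of Section IV-B reaches the lower bound by making each test very weak, and this requires the decoder to evaluate hash functions on $X_2$. We do not know whether two sketches can do better than $5/\sqrt6$. The constants in Theorems 3 and 4 are also open, and we have not treated insertions, deletions or several shared segments.

## Appendix

### A. Proof of Lemma 1

Each further symbol of extension requires a fresh bit to agree. So the segment grows by more than $\sqrt n$ with probability at most $2\cdot2^{-\lfloor\sqrt n/2\rfloor}$.

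Two equal $r$-mers that align some bit of the shared segment with its own copy lie in the extended segment. For any other pair of places, equality imposes $r$ equations between independent fair bits. Each equation either contains a fresh bit used nowhere else, or joins two bits of one read at a fixed nonzero offset. The equations form a forest, so they all hold with probability $2^{-r}$. A union bound over at most $4n^2$ pairs finishes the proof. ∎

### B. Proof of Lemma 2

Let $\gamma=q/(1-q)$, and define

$$\Delta=\frac{(y-v)+(u-x)}s-(2\gamma-1).$$

By (3) and (5), $\tilde\theta-\theta=(s/n)\Delta+O(n^{-1/2})$. It suffices to show that $E[\Delta^2\mathbf 1_{\mathcal G}]\le2\sigma_q^2+o(1)$.

On $\mathcal G$, consecutive samples are at most $s$ apart, so

$$|\Delta|\le G+G'+2+|2\gamma-1|.$$

The fourth moment of $\Delta\mathbf 1_{\mathcal G}$ is therefore bounded. Hence events of probability $o(1)$ contribute $o(1)$ to its second moment.

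With probability $1-O(R^{-1/4})$, we have $G,G'\le R^{1/4}$, and $X_2$ has no anchor within distance $(R^{1/4}+1)s$ of $u$ or $v$. In that case, the samples near each of $u$ and $v$ belong to a single progression. Thus

$$y=v+(G-F)s,\qquad x=u-(G'-F')s,$$

where

$$F=\frac{(v-\nu(v))\bmod s}s,\qquad F'=\frac{(\nu(u)-u)\bmod s}s.$$

Since $v-u\ge\eta n$, the waiting times $\nu(u)-u$ and $\nu(v)-v$ can be coupled to equal two independent $\mathrm{Geo}(1-\sqrt R/n)$ variables, except with probability $e^{-\Omega(\sqrt R)}$. For such a variable, the probabilities of any two residues modulo $s$ differ by a factor of at most $(1-\sqrt R/n)^{-s}=1+o(1)$.

So $(F,F')$ is within total variation distance $o(1)$ of the uniform distribution on $\{0,1/s,\dots,(s-1)/s\}^2$. The overshoots are independent of the anchors. Up to an event of probability $o(1)$, therefore,

$$\Delta=(G-\gamma)+(G'-\gamma)-(F-\tfrac12)-(F'-\tfrac12)$$

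with four independent terms and uniform $F,F'$. As $s\to\infty$, the second moment of this sum tends to $2q/(1-q)^2+2/12=2\sigma_q^2$. ∎

### C. Proof of Lemma 3

Let $P$ be the law of $(W,Z)$, and let $Q$ be the product of its marginals. For $t\in[0,1]$, define

$$L_t(w,y)=\frac{\Pr\big(W=w\;\big|\;Z[1:\lfloor tN\rfloor]=y[1:\lfloor tN\rfloor]\big)}{\Pr(W=w)}.$$

This is the density of $(W,Y)$ with respect to $Q$, given $T=t$. We use three facts:

- $L_1=dP/dQ$, and $E_QL_t=1$ for all $t$.
- $E_P\ln L_t=I(W;Z[1:\lfloor tN\rfloor])\in[0,J]$.
- If $\psi$ depends only on $w$ and $y[1:\lfloor tN\rfloor]$, then $E_Q[L_t\psi]=E_P\psi$.

For $t>0$, let

$$S_t=\int_0^tL_\tau\,d\tau,\qquad A_t=\int_0^t(t-\tau)L_\tau\,d\tau,\qquad\mu_t=\frac{A_t}{S_t}.$$

These are positive, because $L_\tau=1$ for $\tau<1/N$. Integrated likelihood ratios of this kind go back to Shiryaev [15]. The quantity $\mu_t$ is the posterior mean of $t-T$ given $T\le t$. It depends only on $w$ and $y[1:\lfloor tN\rfloor]$.

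**The posterior variance.** We use a time-reversed form of the classical identity between variance and mean residual life [16]. Let

$$H_t=\int_0^t(t-\tau)^2L_\tau\,d\tau-\frac{A_t^2}{S_t}.$$

The density of $(W,Y)$ with respect to $Q$ is $S_1$, and the posterior variance of $T$ is $H_1/S_1$. Since $S_t'=L_t$ and $A_t'=S_t$ outside a finite set of $t$,

$$H_t'=2A_t-2A_t+\frac{A_t^2L_t}{S_t^2}=\mu_t^2L_t.$$

Also $H_t\to0$ as $t\to0$. By the third fact,

$$E[\operatorname{Var}(T\mid W,Y)]=E_QH_1=\int_0^1E_P[\mu_t^2]\,dt.\tag{8}$$

**The information budget.** We have $1/\mu_t=(\ln A_t)'$. By Jensen's inequality,

$$E_P\ln A_1=E_P\ln L_1+E_P\ln\frac{A_1}{L_1}\le J+\ln E_QA_1=J+\ln\tfrac12.$$

Applying Jensen's inequality to the probability density $2(\delta-\tau)/\delta^2$ on $[0,\delta]$ gives

$$E_P\ln A_\delta\ge\ln\frac{\delta^2}2+\int_0^\delta\frac{2(\delta-\tau)}{\delta^2}\,E_P\ln L_\tau\,d\tau\ge\ln\frac{\delta^2}2.$$

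Subtracting the two bounds,

$$\int_\delta^1E_P[1/\mu_t]\,dt\le J+2\ln(1/\delta).\tag{9}$$

Finally, $z\mapsto z^{-2}$ is convex and decreasing on $(0,\infty)$. Taking $z=1/\mu_t$ with $t$ uniform on $[\delta,1]$, we get from (9)

$$\frac1{1-\delta}\int_\delta^1E_P[\mu_t^2]\,dt\ge\left(\frac{1-\delta}{J+2\ln(1/\delta)}\right)^2.$$

Together with (8), this proves the lemma. ∎

### D. Proof of Theorem 3

The upper bound is (1). For the lower bound, the extra logarithm comes from the number of places where a short segment could lie, as it does for one-way sparse set disjointness [17].

Let $N=\lfloor1/\sqrt{9D}\rfloor$ and $\ell=\lfloor n/N\rfloor$, and suppose that $B\le\frac18N\log N$. Let $Z_1,\dots,Z_N$ and $Y_1,\dots,Y_N$ be the first $N$ disjoint length-$\ell$ blocks of $X_1$ and $X_2$. Let $M$ consist of $\mathrm{Sk}(X_1)$ and the seed.

We compare two laws of $(M,X_2)$. Under $P_0$, the reads share nothing. Under $P_1$, a uniformly chosen block $Z_*$ of $X_1$ is copied to an independently and uniformly chosen block of $X_2$. With $L(w,y)=2^\ell\Pr(Z_*=y\mid M=w)$,

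$$\frac{dP_1}{dP_0}=\frac1N\sum_{j=1}^NL(M,Y_j).$$

Since the blocks are independent,

$$E\ln L(M,Z_*)=I(M;Z_*)\le\frac1N\sum_iI(M;Z_i)\le\frac{B\ln2}N\le\frac{\ln N}8.$$

The negative part of $\ln L(M,Z_*)$ has mean at most $1$, because $-z\ln z\le1$. Markov's inequality then gives

$$\beta\triangleq\Pr\big(L(M,Z_*)>\sqrt N\big)\le\frac14+\frac2{\ln N}.$$

Split $L$ into the part where $L\le\sqrt N$ and the remainder. Under $P_0$ and given $M$, the $Y_j$ are i.i.d. and $L(M,Y_j)$ has mean $1$. The average over $j$ of the first part has conditional variance at most $N^{-1/2}$. The average of the remainder is nonnegative with mean $\beta$. Centering each part at its conditional mean, we get

$$\mathrm{TV}(P_0,P_1)=\tfrac12E_0\Big|\frac{dP_1}{dP_0}-1\Big|\le\tfrac12N^{-1/4}+\beta,$$

which is at most $1/2$ for small $D$.

With $\theta=\ell/n$, every estimate satisfies $\hat\theta^2+(\theta-\hat\theta)^2\ge\theta^2/2$. Integrating against $\min(P_0,P_1)$ gives $2D\ge\theta^2/4$. Letting $n\to\infty$ yields $D\ge1/(8N^2)\ge9D/8$, a contradiction. Hence $B_{\rm ref}(D)>\frac18N\log N$ for small $D$. ∎

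### E. Proof of the Upper Bound in Theorem 4

Let $s$ be the largest odd integer not exceeding $n/B$. Each read stores the $\pm1$-valued majorities of its first $B$ disjoint blocks of length $s$. Let $\xi_{d,i}$ be the product of the majorities of block $i$ of the first read and block $i+d$ of the second. The decoder chooses a diagonal $d$ and an interval $I$ that maximize the score

$$\sum_{i\in I}(\xi_{d,i}-\rho/16).$$

It outputs $|I|/B$ if the score exceeds $B^{2/3}$, and $0$ otherwise.

**Means.** Suppose two blocks have $t$ corresponding bits of the shared segment. The product of their majorities has mean

$$\sum_{S\subseteq[1:t]}\rho^{|S|}\,\widehat{\mathrm{Maj}}_s(S)^2,$$

where $\widehat{\mathrm{Maj}}_s(S)$ are the Fourier coefficients of majority. This mean is zero for $t=0$. Since $s\,\widehat{\mathrm{Maj}}_s(\{1\})^2\to2/\pi$ [18], it is at least $\rho/4$ when $t\ge s/2$ and $n$ is large.

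For $\theta>0$, let $I^*$ index the blocks of the first read that lie in the shared segment at distance at least $2s$ from its ends. Then $|I^*|=\theta B+O(1)$. On $I^*$, the mean of $\xi_{d,i}$ is a constant $m_d$. It is nonzero for at most two diagonals, and at least $\rho/4$ for one of them. Outside $I^*$, the mean is zero except at $O(1)$ indices.

**Fluctuations.** Regard each pair of corresponding bits, and each remaining bit, as one independent variable. For fixed $d$, each $\xi_{d,i}$ shares variables with at most four others. So the indices split into five classes, each of which is an independent family. Apply Hoeffding's maximal inequality to each class. For a fixed starting index and direction,

$$\Pr\big(\text{some centered sum of at most }t\text{ consecutive terms has modulus}\ge z\big)\le10e^{-z^2/(50t)}.\tag{10}$$

By a union bound, all centered interval sums on all diagonals have modulus below $B^{2/3}$, except with probability $e^{-\Omega(B^{1/3})}$. Assume this event. If $\theta=0$, the output is $0$.

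If $\theta\ge\theta_0$, the best score is at least $\frac3{16}\rho\theta B-o(B)$. On a diagonal with $m_d<\rho/8$, every score is at most $\frac1{16}\rho\theta B+o(B)$. An interval disjoint from $I^*$ has score at most $o(B)$. Hence, for large $B$, the maximizer meets $I^*$ and lies on one of at most two diagonals with $m_d\ge\rho/8$.

Suppose an end of $I$ is $t$ indices away from the corresponding end of $I^*$. Moving it to that end cannot increase the score. So the sum over those $t$ indices deviates from its mean by at least $\rho t/16-O(1)$. By (10), for absolute constants $c,C'>0$ and all $z\ge C'/\rho^2$, the probability that this happens with $z\le t\le2z$ is at most $C'e^{-c\rho^2z}$.

Summing over dyadic $z$ shows that each end contributes $O(\rho^{-4})$ to $E[(|I|-\theta B)^2]$. Thus $D=O(\rho^{-4}B^{-2})$, with an absolute constant, once $B$ is large in terms of $\rho$ and $\theta_0$. ∎

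### F. Removing the Seed

In the schemes of Section IV, first replace $\hat\theta$ by its average over the decoder's simulated overshoots. By convexity, this does not increase the distortion. The remaining randomness consists of the tables $f$ and $g$, whose entries we group by the $r$-mer or $k$-mer that indexes them.

Fix a configuration, and view the mean squared error as a function of the tables. Changing one group matters only if its word occurs in one of the reads. So the error changes by at most $2n2^{-r}$ for an $r$-mer, and by at most $2n2^{-k}$ for a $k$-mer. The squares of these bounds sum to at most $8n^22^{-r}$.

By McDiarmid's bounded differences inequality, the error exceeds its average by more than $1/n$ with probability at most $\exp(-2^r/(4n^4))$. There are at most $(n+1)^3$ configurations, and $r$ is linear in $n$. For large $n$, a single choice of tables therefore works for all configurations, with distortion larger by at most $1/n$. ∎
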